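# Optimal quantum query complexity of matrix functions and gap-free PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms can find the principal components of an $n\times n$ matrix with far fewer than $n^2$ queries to its entries. However, the known upper and lower bounds match only when the rank, the eigenvalue gap and the accuracy are all constant. This paper determines the query complexity in all of these parameters, up to logarithmic factors. First, for any 1-Lipschitz function $g$ and any symmetric $A$ with $\|A\|_2\le1$, we apply $g(A)$ to a block of $p$ vectors, with classical output and spectral error $\epsilon$, using $\tilde O(\sqrt p\,n^{3/2}/\epsilon)$ queries. Second, we compute the top-$k$ eigenspace with gap $\gamma$ and error $\eta$ using $\tilde O(\sqrt k\,n^{3/2}/(\gamma\eta))$ queries, and gap-free $\epsilon$-approximate principal components using $\tilde O(\sqrt k\,n^{3/2}/\epsilon)$ queries. Third, we prove that these bounds are optimal whenever they are below $n^2$. In particular, the square-root dependence of Krylov methods on the gap or the condition number cannot be combined with the quantum speed-up in the dimension.

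## 1 Introduction

Many learning algorithms apply a function to the spectrum of a large symmetric matrix. Principal component analysis (PCA) and spectral clustering use a threshold, kernel ridge regression uses an inverse, and diffusion methods use an exponential. With exact matrix-vector products, the cost of the standard algorithms is the degree of a polynomial approximation. This gives the Krylov rates $1/\sqrt\gamma$ for an eigenvalue gap $\gamma$, $1/\sqrt\epsilon$ for gap-free PCA [Musco and Musco 2015], and $\sqrt\kappa$ for a condition number $\kappa$.

However, one exact product already reads the whole matrix. Chen, Gilyén and de Wolf [2025] showed that a quantum computer can avoid this by running the noisy power method [Hardt and Price 2014; Balcan et al. 2016] with approximate products. For constant gap and accuracy, they output the top-$k$ eigenspace in time $kn^{3/2+o(1)}$. They also prove that $\tilde\Omega(n^{3/2})$ quantum queries, or $\Omega(n^2)$ classical ones, are necessary for $k=1$.

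Three questions remain. First, the linear dependence on $k$ cannot be optimal for large $k$, and Chen et al. ask for an improvement. Second, their lower bound does not grow as the gap closes, which leaves room for an accelerated algorithm with $n^{3/2}/\sqrt\gamma$ queries. Third, we know of no tight bound in this model for gap-free PCA or for general spectral filters.

### 1.1 Contributions

We answer all three questions for query complexity. Let

$$\mathsf T(k,\epsilon)=\min\{n^2,\ \sqrt k\,n^{3/2}/\epsilon\}.$$

| Problem (Section 2.2) | Quantum queries |
|---|---|
| Matrix function on $p$ vectors | $\tilde\Theta(\mathsf T(p,\epsilon))$ |
| Top-$k$ eigenspace | $\tilde\Theta(\mathsf T(k,\gamma\eta))$ |
| Gap-free PCA | $\tilde\Theta(\mathsf T(k,\epsilon))$ |
| Positive definite system, $p$ right-hand sides | $\tilde\Theta(\mathsf T(p,\eta/\kappa))$ |

Theorem 5.1 gives the parameter ranges of the lower bounds.

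- **Lipschitz filters at the price of one product.** We compute $g(A)X$ with the same number of queries as $AX$, up to logarithms. A block of $p$ vectors costs $\sqrt p$ times as much as one vector.
- **A gap-free power method.** We give a noisy power method that either recovers a filtered matrix or certifies that its rank exceeds $k$. It needs no information on the location of the eigenvalues.
- **Lower bounds that exclude acceleration.** We prove a lower bound for each individual filter, in terms of its Lipschitz constant. The resulting bound $\tilde\Omega(\min\{n^2,n^{3/2}/\gamma\})$ is new even for one eigenvector at constant accuracy. It shows that the polynomial quantum advantage ends at gap $n^{-1/2}$.

Section 2 fixes the model and reviews earlier bounds. Section 3 constructs the block product, Section 4 applies it to PCA, and Section 5 presents the lower bounds. Section 6 discusses limitations. All proofs are in Appendix A.

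## 2 Background Material and Related Work

**Notation.** The input $A\in\mathbb R^{n\times n}$ is symmetric, with $\|A\|_2\le1$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The projector on its top $k$ eigenvectors is $P_k$. We let $F\ge1$ be a known upper bound on $\|A\|_F$; the choice $F=\sqrt n$ is always valid. We write $s_j(\cdot)$ for the $j$-th largest singular value, $\langle A,W\rangle=\sum_{ij}A_{ij}W_{ij}$, and $x_+=\max\{x,0\}$. Lipschitz functions are extended to $\mathbb R$ with the same constant.

**Conventions.** The parameters $\epsilon,\delta,\gamma,\eta,1/\kappa$ lie in $[n^{-O(1)},1]$, and constants may depend on this exponent. Tildes hide powers of $\log n$. We assume that $n$ exceeds a sufficiently large constant.

**Gaussian matrices.** Let $G\sim\mathcal N(0,1)^{a\times b}$ with $a\ge b$. Each of the bounds

$$\|G\|_2\le\sqrt a+\sqrt b+u,\qquad s_b(G)\ge\sqrt a-\sqrt b-u \tag{1}$$

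fails with probability at most $e^{-u^2/2}$ [Davidson and Szarek 2001].

### 2.1 Quantum queries

Entries are fixed-point numbers, accessed through the possibly controlled oracle $|i,j,z\rangle\mapsto|i,j,z\oplus A_{ij}\rangle$. Operations that do not depend on $A$ are free, and all outputs are classical. Our upper bounds hold at every finite precision. Our lower bounds use $O(\log n)$ bits per entry.

We use workspace registers in $L^2(\mathbb R^d)$. This does not affect query complexity: there are finitely many inputs, so the states that occur span a finite-dimensional space.

**Fact 2.1.** Let a unitary $\mathcal V$ prepare from $|0\rangle$ a state whose flag qubit equals 1 with probability $\rho$. There are circuits that use $\mathcal V^{\pm1}$ as a black box and do the following.

- **(a)** Given $\Gamma>1$ with $\Gamma^2\rho\le1/4$, prepare a state with flag probability within $\delta$ of $\Gamma^2\rho$, using $O(\Gamma\log(\Gamma/\delta))$ calls [Gilyén, Su, Low and Wiebe 2019, Theorem 30].
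- **(b)** Map $|0\rangle$ to within $\delta$ of $e^{i\rho}|0\rangle$, using $O(\log(1/\delta))$ calls [Gilyén, Arunachalam and Wiebe 2019, Theorem 14].

### 2.2 Spectral problems

Below, $X\in\mathbb R^{n\times p}$ is given classically, with $p\le n$ and $\|X\|_2\le1$.

- **Matrix function.** For a 1-Lipschitz $g$, output $Y$ with $\|Y-g(A)X\|_2\le\epsilon$.
- **Top-$k$ eigenspace.** Given that $\lambda_k-\lambda_{k+1}\ge\gamma$, output a rank-$k$ projector $\hat P$ with $\|\hat P-P_k\|_2\le\eta$.
- **Gap-free PCA.** Output orthonormal $x_1,\dots,x_k$ with $x_i^\top Ax_i\ge\lambda_i-\epsilon$ for all $i$. This is the additive form of the per-vector guarantee of Musco and Musco [2015].
- **Positive definite system.** Given that $A\succeq I/\kappa$, output $Y$ with $\|Y-A^{-1}X\|_2\le\eta\kappa$.

### 2.3 Existing bounds

To our knowledge, the best eigenspace bounds for general matrices are those of Chen et al. [2025] quoted above. Their upper bound is essentially linear in each of $k$, $1/\gamma$ and $1/\eta$, and their lower bound involves none of these parameters. Apers and de Wolf [2022] obtain better bounds for diagonally dominant matrices. Song, Woodruff and Zhang [2025] study low-rank approximation with relative Frobenius error, which does not determine the top eigenspace when the rest of the spectrum is large.

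Other work concerns different outputs. Bravo-Prieto, Harrow and Kothari [2026] and Berry et al. [2026] give sharp bounds for preparing the solution of a linear system as a quantum state. Orsucci and Dunjko [2021] show that this task needs $\Omega(\kappa)$ queries even for positive definite matrices of large enough dimension. Montanaro and Shao [2024] relate the cost of one entry of $g(A)$, for sparse $A$ of unrestricted dimension, to the approximate degree of $g$. These lower bounds do not contain the factor $\sqrt p\,n^{3/2}$ that arises for dense input and classical output.

## 3 Proposed Block Product for Lipschitz Functions

The following theorem gives access to $g(A)X$ with independent Gaussian noise.

**Theorem 3.1 (Gaussian block product).** Let $g$ be 1-Lipschitz. There is a polynomial $f$, depending only on $g$ and $\epsilon$, such that $|f-g|\le\epsilon$ on $[-1,1]$ and the following holds. Given $X$, one can sample

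$$f(A)X+G,\qquad G\sim\mathcal N(0,\epsilon^2/n)^{n\times p},$$

to within total variation distance $\delta$, using $\tilde O(\sqrt p\,nF/\epsilon)$ queries.

By (1), the sample is within $4\epsilon$ of $g(A)X$ with high probability. This solves the matrix function problem. Taking $g(x)=\kappa^{-2}/\max\{x,1/\kappa\}$ and $\epsilon=\eta/(4\kappa)$ solves positive definite systems. The proof uses three ingredients.

**Linear phases.** We first write a linear form in $A$ into a phase. The proof sorts the entries into dyadic classes, as in quantum mean estimation [Heinrich 2002; Montanaro 2015].

**Lemma 3.2.** Let $n\le w\le n^{O(1)}$. Controlled on a register holding $W\in\mathbb R^{n\times n}$ with $\|W\|_F\le w$, one can apply the phase $e^{i\langle A,W\rangle}$ with error $\delta$, using $\tilde O(Fw)$ queries.

A linear phase in the Fourier basis is a translation. This underlies gradient estimation [Jordan 2005] and multivariate mean estimation [Cornelissen, Hamoudi and Jerbi 2022]. We translate a whole $n\times p$ block at once, and the corresponding $\|W\|_F$ grows only as $\sqrt p$. Nicolas et al. [2024] likewise bound the influence of the entries of $A$ on the whole block $AX$, to save a factor $\sqrt p$ in the private power method.

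**A coherent recurrence.** Measuring after each product would add noise at each step. We instead run the Chebyshev recurrence reversibly on a Gaussian wave packet. Define

$$u_t(2\cos\vartheta)=\frac{\sin t\vartheta}{\sin\vartheta},\qquad M=\begin{pmatrix}A&-I\\ I&0\end{pmatrix}.$$

An assignment $z\leftarrow\Phi(z)$, with $\Phi$ affine and volume-preserving, denotes the unitary $\psi\mapsto\psi\circ\Phi^{-1}$.

> **Algorithm 1: Coherent block product**
>
> **Input:** $X$, coefficients $c_1,\dots,c_D$, noise level $\sigma$.
>
> 1. Prepare registers $Z_1,Z_2,Y\in\mathbb R^{n\times p}$ with wave function proportional to $e^{-\|z\|_F^2/(4\sigma^2)}$, where $z=(Z_1;Z_2;Y)$. Write $Z=(Z_1;Z_2)$.
> 2. Set $Z_1\leftarrow Z_1+X$.
> 3. For $t=1,\dots,D$, set $Z\leftarrow MZ$ and then $Y\leftarrow Y+c_tZ_2$.
> 4. Apply $Z\leftarrow M^{-1}Z$ a total of $D$ times. Set $Z_1\leftarrow Z_1-X$.
> 5. For $t=1,\dots,D$, set $Z\leftarrow MZ$ and then $Y\leftarrow Y-c_tZ_2$.
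> 6. Measure $Y$.

Step 5 cancels the contribution of the initial contents of $Z$, as in the register programs of Ben-Or and Cleve [1992].

**Lemma 3.3.** Let $D,1/\sigma\le n^{O(1)}$, and suppose that $|\sum_{t\le t'}c_te^{it\vartheta}|\le1$ for all $t'\le D$ and all $\vartheta$. Then Algorithm 1 outputs $\sum_tc_tu_t(A)X+\mathcal N(0,\sigma^2)^{n\times p}$. It can be implemented to within total variation distance $\delta$ using

$$\tilde O\big(DF\sqrt{np}\,(\sigma^{-1}+\sqrt n)\big)$$

queries.

**Frequency blocks.** The part of a Lipschitz function at degrees near $2^j$ has size $\tilde O(2^{-j})$. It takes $2^j$ steps of the recurrence, but tolerates about $2^j$ times more relative noise. Every block therefore has the same cost up to logarithms, and summing the blocks gives Theorem 3.1.

## 4 Proposed Gap-Free Power Method

We now use these products in the noisy power method of Hardt and Price [2014], with an added rank test. In Algorithm 2, a *product* is a call to Theorem 3.1 with parameters $g$ and $\epsilon$.

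> **Algorithm 2: Power method with a rank test**
>
> **Input:** a 1-Lipschitz $g$, rank $k<n$, accuracy $\epsilon$.
>
> **Initialization:** $L=\lceil\log_2n\rceil+13$, $K=kL+1$, $p=64K$.
>
> 1. If $p>n$, compute the product $Y$ with $I_n$. Reject if $s_{k+1}(Y)>8\epsilon$, and otherwise return the symmetric part of $Y$.
> 2. Otherwise, choose any $X_0\in\mathbb R^{n\times p}$ with orthonormal columns.
> 3. For $\ell=1,\dots,L$, compute the product $Y_\ell$ with $X_{\ell-1}$. Reject if $s_{k+1}(Y_\ell)>8\epsilon$. Otherwise compute the QR factorization $Y_\ell=X_\ell R_\ell$.
> 4. Compute the product $Y_{L+1}$ with $X_L$. Return the symmetric part of $Y_{L+1}X_L^\top$.
>
> On rejection, output the top $k+1$ left singular vectors $U$ of the last product.

**Lemma 4.1 (Recovery or certificate).** Algorithm 2 uses $\tilde O(\sqrt k\,nF/\epsilon)$ queries. With probability $1-O(n^{-1/2})$, both statements below hold.

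- **(a)** If it returns a matrix $\hat B$, then $\|\hat B-g(A)\|_2\le256\epsilon$.
- **(b)** If it rejects, then $\|P_0U\|_2\le1/2$, where $P_0$ projects on $\ker g(A)$. In particular, $\operatorname{rank}g(A)>k$.

The proof compares the iteration with a scalar recurrence through an operator monotone function, so it needs no eigenvalue gap. A binary search over the filters $(x-\theta)_+$ then leads to both forms of PCA.

**Theorem 4.2 (PCA upper bounds).** With probability at least $0.9$:

- **(a)** the top-$k$ eigenspace can be computed using $\tilde O(\sqrt k\,nF/(\gamma\eta))$ queries;
- **(b)** gap-free PCA can be solved using $\tilde O(\sqrt k\,nF/\epsilon)$ queries.

Taking $F=\sqrt n$, or reading all entries when that is cheaper, gives the upper bounds in the table.

## 5 Matching Lower Bounds

**Theorem 5.1.** There is a constant $c>0$ for which the following lower bounds hold for quantum algorithms with success probability $2/3$.

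- **(a)** Let $g$ be 1-Lipschitz, with $|g(b)-g(a)|\ge(b-a)/8$ for some $-1\le a<b\le1$. If $\epsilon\le c(b-a)$, the matrix function problem for this $g$ needs $\Omega(\mathsf T(p,\epsilon)/\log^{3/2}n)$ queries.
- **(b)** If $k\le n/2$ and $\gamma,\eta\le c$, the top-$k$ eigenspace needs $\Omega(\mathsf T(k,\gamma\eta)/\log^{3/2}n)$ queries.
- **(c)** If $k\le n/2$ and $\epsilon\le c$, gap-free PCA needs $\Omega(\mathsf T(k,\epsilon)/\log^{3/2}n)$ queries.
- **(d)** If $\kappa\ge8$ and $\eta\le c$, positive definite systems need $\Omega(\mathsf T(p,\eta/\kappa)/\log^{3/2}n)$ queries.

Parts (b) and (c) hold even for positive semi-definite inputs.

Every non-constant Lipschitz function on $[-1,1]$ has a pair $a,b$ as in (a), after division by its Lipschitz constant.

**The hard instance.** We hide a sign matrix behind Gaussian noise. Independent noise of constant norm would spread the spectrum and destroy a small gap. We prevent this by also placing the Gram matrix of the noise in the input.

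Let $c_1$ and $\alpha$ be small constants. Set

$$r=\lfloor c_1n\rfloor,\quad m=n-r,\quad \mu=\frac{\epsilon}{\alpha\sqrt r},\quad \nu=\min\Big\{\frac1{16},\ \epsilon\sqrt{\frac n{\log n}}\Big\}.$$

For $k\le r$, draw a uniformly random $V\in\mathbb R^{m\times k}$ with orthonormal columns. Draw $Z\in\mathbb R^{r\times m}$ with independent rows from $\mathcal N(0,\frac{\alpha^2}n(I-VV^\top))$. Independently, draw a uniform $S\in\{\pm1\}^{r\times k}$. Define

$$X=\begin{pmatrix}V\\0\end{pmatrix},\qquad R=\begin{pmatrix}0\\ \mu S\end{pmatrix},\qquad J=\begin{pmatrix}I-VV^\top\\-Z\end{pmatrix},$$

$$A_0=aI+(b-a)XX^\top-\nu JJ^\top,\qquad A_1=A_0+RX^\top+XR^\top .$$

The lower left block of $A_1$ is $\nu Z+\mu SV^\top$. Its lower right block is $aI-\nu ZZ^\top$.

To obtain $A$ from $A_1$, first replace the diagonal of the lower right block by its expectation. Then round each entry on or below the diagonal, independently and without bias, to one of the two nearest multiples of $\Delta$. Here $\Delta$ is the power of two in $(\epsilon/(2n),\epsilon/n]$. Finally, reduce modulo 4 into $[-2,2)$ and copy the result above the diagonal.

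**Proposition 5.2.** There is a constant $c_0>0$ such that the following holds for $k\le c_0n$, $-1/4\le a<b\le1$ and $\epsilon\le c_0(b-a)$.

- **(a)** With probability at least $0.99$, the top $k$ eigenvalues of $A$ are within $(b-a)/64$ of $b$, and the others lie in $[a-\frac14,\ a+\frac{b-a}{64}]$.
- **(b)** Let $g$ be 1-Lipschitz with $|g(b)-g(a)|\ge(b-a)/16$. Suppose that an algorithm, given $X$, outputs $Y$ with $\|Y-g(A)X\|_F\le\epsilon\sqrt k$ with probability at least $0.65$ on this distribution. Then it makes $\Omega(\mathsf T(k,\epsilon)/\log^{3/2}n)$ queries.

As in Chen et al. [2025], we average the query weight over the rows. The difficulty here is that, given the rest of the input, the noise in a row has a singular covariance. It is nevertheless well conditioned on all sparse vectors. We show that this suffices for the polynomial method [Beals et al. 2001], combined with Bernstein's inequality as in Nayak and Wu [1999]. Related Fourier arguments, with rank in place of sparsity, have been used for matrix-vector queries [Childs 2026].

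## 6 Conclusion

We determined, up to logarithmic factors, the number of quantum entry queries needed for Lipschitz matrix functions, for PCA with and without a gap, and for positive definite systems. In each case the answer is $n^{3/2}$, times the square root of the number of vectors, times the ratio of the Lipschitz constant to the accuracy, capped at $n^2$.

**Limitations.** Our upper bounds count queries only. We do not bound the number of other gates, so we do not claim to improve the running time of Chen et al. [2025]. Whether the $\sqrt k$ dependence is attainable in time remains open. The lower bounds do apply to running time. We have not optimized the logarithmic factors.

## References

- S. Apers, R. de Wolf. Quantum speedup for graph sparsification, cut approximation, and Laplacian solving. *SIAM J. Comput.*, 2022.
- M.-F. Balcan, S. Du, Y. Wang, A. Yu. An improved gap-dependency analysis of the noisy power method. *COLT*, 2016.
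- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
- M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
- D. Berry, A. Rawat, S. Simon, G. H. Low. Root-sparsity scaling for Hamiltonian simulation, differential equations and linear-system solvers. arXiv:2610.02939, 2026.
- C. Bravo-Prieto, A. Harrow, R. Kothari. An optimal quantum linear systems algorithm. arXiv:2609.35660, 2026.
- Y. Chen, A. Gilyén, R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. *SODA*, 2025. arXiv:2405.14765.
- A. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.
- A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
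- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019. arXiv:1711.00465.
- A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019. arXiv:1806.01838.
- M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- S. Heinrich. Quantum summation with an application to integration. *J. Complexity*, 2002.
- S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.
- A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.
- A. Montanaro, C. Shao. Quantum and classical query complexities of functions of matrices. *STOC*, 2024.
- C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.
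- A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
- J. Nicolas, C. Sabater, M. Maouche, M. Coates, S. Ben Mokhtar. Differentially private and decentralized randomized power method. arXiv:2411.01931, 2024.
- D. Orsucci, V. Dunjko. On solving classes of positive-definite quantum linear systems with quadratically improved runtime in the condition number. *Quantum*, 2021.
- Z. Song, D. Woodruff, L. Zhang. Sublinear time quantum sensitivity sampling. Preprint, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs of Results

Throughout, $C$ denotes a constant whose value may change from line to line.

### A.1 Proof of Lemma 3.2

Index the entries by $e$ and put $\omega_e=|W_e|+w/n$. Then $\|\omega\|_F\le2w$ and $|A_e|/\omega_e\le n/w$.

Let $r_j=2^jF/w$ for $0\le j\le\lceil\log_2n\rceil$. The largest $r_j$ lies between $n/w$ and $2F$. Assign to $e$ the least level $j$ with $|A_e|/\omega_e\le r_j$, and split each level into two classes by the sign of $A_eW_e$.

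Fix a class $\mathcal C$ at level $j$, and let $\phi=\sum_{e\in\mathcal C}|A_eW_e|$. Then

$$\phi\le 2F^2/r_j .$$

For $j=0$ this follows from Cauchy–Schwarz. For $j\ge1$ it follows from $|W_e|\le\omega_e<2|A_e|/r_j$.

Prepare a state in which $e$ has amplitude $\omega_e/(2w)$, with the remaining amplitude on an unflagged symbol. Query $A_e$. If $e\in\mathcal C$, raise a flag with probability $|A_eW_e|/(r_j\omega_e^2)$, which is at most 1. The total flag probability is $\phi/\tau$, where $\tau=4w^2r_j$.

Let $N=\lceil8F^2/r_j\rceil$, so that $\phi/N\le1/4$. Rescale the flag probability to $\phi/N$. If $\tau\le N$ this needs no query. Otherwise use Fact 2.1(a) with $\Gamma=\sqrt{\tau/N}$. Applying the circuit of Fact 2.1(b), or its inverse, $N$ times gives the phase $e^{\pm i\phi}$.

With inverse polynomial error in each subroutine, the cost is $\tilde O(N+\sqrt{N\tau})$. We have $N\le8Fw+1$ and $N\tau\le32F^2w^2+8Fw^2$, so this is $\tilde O(Fw)$. The phases of the $O(\log n)$ classes multiply to $e^{i\langle A,W\rangle}$. Only the gates between queries depend on $W$, so the circuit can be controlled on $W$. ∎

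### A.2 Proof of Lemma 3.3

**Output.** We have $u_0=0$, $u_1=1$ and $u_{t+1}(x)=xu_t(x)-u_{t-1}(x)$. By induction,

$$M^t=\begin{pmatrix}u_{t+1}(A)&-u_t(A)\\u_t(A)&-u_{t-1}(A)\end{pmatrix}.$$

In terms of the initial coordinates, step 3 adds $\sum_tc_t[u_t(A)(Z_1+X)-u_{t-1}(A)Z_2]$ to $Y$. Step 5 subtracts the same expression without $X$. The initial position density of $Y$ is $\mathcal N(0,\sigma^2)^{n\times p}$, and each assignment pushes the position density forward. This gives the stated output distribution.

**Intermediate states.** The matrix $M$ preserves the form $\|z_1\|^2+\|z_2\|^2-z_1^\top Az_2$. This form lies between $\frac12$ and $\frac32$ times the squared norm. Hence $\|M^t\|_2\le\sqrt3$ for all integers $t$.

After any number of assignments, the accumulated map is $z\mapsto\Phi z+z_0$, with

$$\Phi=\begin{pmatrix}M^t&0\\ \Psi&I\end{pmatrix}.$$

The two blocks of $\Psi$ are, up to sign, sums of $c_ju_j(A)$ and of $c_ju_{j-1}(A)$ over an interval of indices. Each eigenvalue of $A$ equals $2\cos\vartheta$ with $\sin\vartheta\ge\sqrt3/2$. The hypothesis on the $c_j$ therefore gives $\|\Psi\|_2\le C$, and so $\|\Phi\|_2,\|\Phi^{-1}\|_2\le C$. The $Z$-part of $z_0$ is $M^t(X;0)$ or zero, and has Frobenius norm at most $\sqrt{3p}$.

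In this state the position is distributed as $z_0+\sigma\Phi G$, where $G\sim\mathcal N(0,1)^{3n\times p}$. The Fourier variable is distributed as $\Phi^{-\top}G/(2\sigma)$. Let $\Xi$ be the Fourier variable of $Z_2$. By (1), outside an event of probability $2e^{-n/2}$,

$$\|Z_1\|_F\le C\sqrt p\,(1+\sigma\sqrt n),\qquad\|\Xi\|_2\le C\sqrt n/\sigma. \tag{2}$$

This applies to the joint measurement of $Z_1$ and $\Xi$, since they belong to different registers. The same bounds hold after a signed swap of $Z_1$ and $Z_2$.

**Implementation.** Only $M^{\pm1}$ depends on $A$. It consists of a signed swap and a shear $Z_2\leftarrow Z_2\mp AZ_1$. After a Fourier transform of $Z_2$, the shear is multiplication by $e^{\pm i\langle A,W\rangle}$ with $W=\Xi Z_1^\top$. Under (2),

$$\|W\|_F\le\|\Xi\|_2\|Z_1\|_F\le w:=C\sqrt{np}\,(\sigma^{-1}+\sqrt n).$$

Apply Lemma 3.2 with error $\delta/(6D)$, treating $W$ as zero when $\|W\|_F>w$. On the ideal state, each shear then has error at most $\delta/(6D)+O(e^{-n/4})$. The errors of the $3D$ shears add up to at most $\delta$, and the total cost is $\tilde O(DFw)$. ∎

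### A.3 Proof of Theorem 3.1

We may assume $g(0)=0$, because a constant can be added without queries. The function $\phi(\vartheta)=g(2\cos\vartheta)\sin\vartheta$ is odd, $2\pi$-periodic and 4-Lipschitz. Its Fourier series $\sum_{t\ge1}c_t\sin t\vartheta$ converges uniformly. Thus $g=\sum_tc_tu_t$ on $[-1,1]$.

Let $2^j\le t'<2^{j+1}$. The sum $\sum_{t=2^j}^{t'}c_te^{it\vartheta}$ is a constant multiple of the convolution of $\phi$ with the kernel $\sum_{t=2^j}^{t'}e^{it\vartheta}$. This kernel has $L^1$ norm $O(j+1)$, and it annihilates trigonometric polynomials of degree below $2^j$. By Jackson's theorem, $\phi$ is uniformly within $O(2^{-j})$ of such a polynomial. Therefore

$$\Big|\sum_{t=2^j}^{t'}c_te^{it\vartheta}\Big|\le\beta_j:=C(j+1)2^{-j}. \tag{3}$$

Summing (3) over $j\ge j_0$ shows that $f=\sum_{t<2^{j_0}}c_tu_t$ is within $\epsilon$ of $g$ on $[-1,1]$, for some $j_0\ge1$ with $2^{j_0}=\tilde O(1/\epsilon)$.

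For each $0\le j<j_0$, apply Lemma 3.3 with coefficients $c_t/\beta_j$ for $2^j\le t<2^{j+1}$ and zero otherwise. Use noise level $\sigma_j=\epsilon/(\beta_j\sqrt{j_0n})$ and error $\delta/j_0$. Multiply the outputs by $\beta_j$ and add them. The sum has mean $f(A)X$ and independent Gaussian entries of variance $\epsilon^2/n$. Block $j$ costs

$$\tilde O\big(\sqrt p\,nF\,(2^j\beta_j/\epsilon+2^j)\big)=\tilde O(\sqrt p\,nF/\epsilon)$$

queries, and there are $O(\log n)$ blocks. ∎

### A.4 Proof of Lemma 4.1

There are $O(\log n)$ products, each with $O(k\log n)$ columns, which gives the query bound. Taking $\delta=1/n$, we may treat the products as exact samples.

Let $B=f(A)$ and $\sigma=\epsilon/\sqrt n$. By (1), we may assume that every noise matrix has norm at most $3\epsilon$. Every product $Y$ then satisfies $\|P_0Y\|_2\le4\epsilon$. On rejection, $\|P_0U\|_2\le\|P_0Y\|_2/s_{k+1}(Y)\le1/2$, which proves (b). Part (a) is immediate if $p>n$. So assume that $p\le n$ and that the algorithm does not reject.

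**One step.** Let $H\in\mathbb R^{n\times K}$ hold eigenvectors of $B$ for its $K$ eigenvalues of largest modulus. Let $\Lambda$ be the diagonal matrix of these eigenvalues, and put

$$S_\ell=H^\top X_\ell X_\ell^\top H,\qquad \Sigma_\ell=H^\top Y_\ell Y_\ell^\top H.$$

Write $H^\top Y_\ell=N_0+N$, where $N_0=\Lambda H^\top X_{\ell-1}$ and $N\sim\mathcal N(0,\sigma^2)^{K\times p}$ is independent of $N_0$. Choose $O\in\mathbb R^{p\times63K}$ with orthonormal columns and $N_0O=0$. By (1) with $u=\sqrt K$,

$$\Sigma_\ell\succeq NOO^\top N^\top\succeq35\sigma^2K\,I,\qquad\|N\|_2^2\le100\sigma^2K.$$

Over all iterations, these bounds fail with probability $O(Le^{-K/2})=O(n^{-1/2})$. Since $N_0N_0^\top\preceq2\Sigma_\ell+2NN^\top$, they imply

$$\Sigma_\ell\succeq\tfrac1{10}\Lambda S_{\ell-1}\Lambda,\qquad \Sigma_\ell\succeq\tfrac{\epsilon^2}nI. \tag{4}$$

**Few eigenvalues are large.** Passing the test means that $Y_\ell Y_\ell^\top$ is at most $64\epsilon^2X_\ell X_\ell^\top$ plus a positive semi-definite matrix of rank at most $k$. By Weyl's inequality,

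$$s_{j+k}(\Sigma_\ell)\le64\epsilon^2s_j(S_\ell)\qquad(j+k\le K).$$

Suppose that $s_K(B)\ge36\epsilon$. Then (4) gives $s_j(S_\ell)\ge2s_{j+k}(S_{\ell-1})$. Hence

$$1\ge s_1(S_L)\ge2^{L-1}s_{K-k}(S_1)\ge\frac{2^{L-1}}{64n}>1,$$

a contradiction. So $s_K(B)<36\epsilon$, and $\|(I-HH^\top)Y_\ell\|_2\le t:=39\epsilon$ for every $\ell$.

**Convergence.** The function $\varphi(x)=x/(x+t^2)$ is operator monotone on $[0,\infty)$. Since $Y_\ell^\top Y_\ell\preceq Y_\ell^\top HH^\top Y_\ell+t^2I$, we have

$$S_\ell=H^\top Y_\ell(Y_\ell^\top Y_\ell)^{-1}Y_\ell^\top H\succeq\varphi(\Sigma_\ell).$$

By (4) and induction, $S_\ell\succeq d_\ell(\Lambda)$, where

$$d_1(\lambda)=\frac1{1522n},\qquad d_\ell(\lambda)=\varphi\big(\lambda^2d_{\ell-1}(\lambda)/10\big).$$

If $\lambda^2\ge20t^2$, then

$$\frac1{d_\ell}=1+\frac{10t^2}{\lambda^2d_{\ell-1}}\le1+\frac1{2d_{\ell-1}}.$$

Our choice of $L$ gives $1/d_{L-1}\le3$, and so $1-d_L\le1/d_L-1\le30t^2/\lambda^2$. Thus $\lambda^2(1-d_L(\lambda))\le30t^2$ for every $\lambda$, the case $\lambda^2<20t^2$ being trivial. It follows that

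$$\|(I-X_LX_L^\top)B\|_2\le\|\Lambda(I-S_L)\Lambda\|_2^{1/2}+36\epsilon\le250\epsilon.$$

The last product adds at most $3\epsilon$, and $\|B-g(A)\|_2\le\epsilon$. Taking the symmetric part does not increase the error. ∎

### A.5 Proof of Theorem 4.2

Assume that $1/\epsilon$ is an integer, and let $g_\theta(x)=(x-\theta)_+$ for $\theta\in\epsilon\mathbb Z\cap[-1-\epsilon,1]$. Declare $\theta=1$ accepted, with $\hat B=0$. Declare $\theta=-1-\epsilon$ rejected, with any orthonormal $U$. Both declarations satisfy the conclusions of Lemma 4.1.

Binary search with Algorithm 2, keeping a rejected lower endpoint and an accepted upper endpoint, finds an accepted $\theta$ such that $\theta-\epsilon$ is rejected. With probability $1-o(1)$,

$$\|\hat B-g_\theta(A)\|_2\le\epsilon':=256\epsilon,\qquad\lambda_{k+1}>\theta-\epsilon.$$

**Part (a).** Take $\epsilon=1/\lceil600/(\gamma\eta)\rceil$. The matrix $g_\theta(A)$ has top-$k$ projector $P_k$ and gap at least $\gamma-\epsilon$. By the Davis–Kahan theorem, the top-$k$ projector of $\hat B$ is within $256\epsilon/(\gamma-257\epsilon)\le\eta$ of $P_k$.

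**Part (b).** The errors in our approximate eigenvectors may lie along eigenvalues far below $\theta$. The next lemma removes this part of the error.

**Lemma A.1.** Let $\theta\le1$, let $D=(\theta I-A)_+$, and let $P_-$ project on $\ker g_\theta(A)$. Let $U$ have at most $k$ orthonormal columns, with $\|P_-U\|_2\le\xi$ for a known $\xi\le1/2$. Using $\tilde O(\sqrt k\,nF/\epsilon)$ queries, one finds with probability $1-O(1/n)$ a matrix $U'$ with

$$\|U'-U\|_2\le3\xi/2,\qquad\|D^{1/2}U'\|_2^2=O(\epsilon).$$

*Proof.* Let $w_j=2^j\epsilon/\xi$, and let $q\ge1$ be least with $w_q\ge2$. Put $h_j(x)=(1-(\theta-x)_+/w_j)_+$. Starting from $U_0=U$, compute for $j=1,\dots,q$

$$U_j=h_j(A)U_{j-1}+E_j,\qquad\|E_j\|_2\le\frac\epsilon{2w_j}=\xi2^{-j-1}.$$

The function $w_jh_j$ is 1-Lipschitz and $\|U_{j-1}\|_2\le2$. So Theorem 3.1 performs each step within the stated cost. Set $U'=U_q$.

Each $h_j$ takes values in $[0,1]$ and equals 1 above $\theta$. Hence $\|U'-U\|_2\le\|P_-U\|_2+\sum_j\|E_j\|_2\le3\xi/2$.

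We also have $D^{1/2}=D^{1/2}P_-$, $\|D^{1/2}h_j(A)\|_2\le\sqrt{w_j}$ and $\|D\|_2\le w_{q+1}$. Unrolling the recurrence gives

$$\|D^{1/2}U'\|_2\le\sqrt{w_1}\,\xi+\sum_{j=1}^q\sqrt{w_{j+1}}\,\xi2^{-j-1}=O(\sqrt{\epsilon\xi}).\qquad∎$$

In particular, $1/4\le\|U'z\|\le2$ for every unit vector $z$.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_k$ be the top eigenvalues of $\hat B$. By Weyl's inequality, $\lambda_i\le\theta+\hat\lambda_i+\epsilon'$. We build $O(\log n)$ subspaces of dimension at most $k$. For each $i\le k$, one of them will contain an $i$-dimensional subspace on which the Rayleigh quotient of $A$ is at least $\lambda_i-O(\epsilon)$.

*Indices with $\hat\lambda_i<2\epsilon'$.* Apply Lemma A.1 at threshold $\theta-\epsilon$, with $\xi=1/2$, to $k$ columns of the rejection certificate. Since $A\succeq(\theta-\epsilon)I-D$, the Rayleigh quotient on the span of the result is at least $\theta-O(\epsilon)\ge\lambda_i-O(\epsilon)$.

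*Indices with $\hat\lambda_i\ge2\epsilon'$.* For each $\rho\in\{2\epsilon',4\epsilon',\dots\}$ with $\rho\le\hat\lambda_1$, let $U_\rho$ hold those of the top $k$ eigenvectors of $\hat B$ whose eigenvalue is at least $\rho$. As $P_-g_\theta(A)=0$, we have $\|P_-U_\rho\|_2\le\epsilon'/\rho$. Apply Lemma A.1 at threshold $\theta$ with $\xi=\epsilon'/\rho$ to obtain $U'_\rho$.

Choose $\rho$ with $\rho\le\hat\lambda_i<2\rho$. Let $z$ be a unit vector supported on the first $i$ coordinates, and let $x=U'_\rho z$. The vector $U_\rho z$ lies in the span of the top $i$ eigenvectors of $\hat B$, and $\hat B\succeq-\epsilon'I$. Therefore

$$x^\top(\hat B-\hat\lambda_iI)x\ge-(\hat\lambda_i+\epsilon')\|x-U_\rho z\|^2\ge-O(\epsilon).$$

Since $A=\theta I+g_\theta(A)-D\succeq(\theta-\epsilon')I+\hat B-D$, the Rayleigh quotient of $x$ is at least $\theta+\hat\lambda_i-O(\epsilon)\ge\lambda_i-O(\epsilon)$.

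*Extraction.* Let $Q$ be an orthonormal basis of the sum of these subspaces. It has $\tilde O(k)$ columns. By the Courant–Fischer theorem, the $i$-th eigenvalue of $Q^\top AQ$ is at least $\lambda_i-O(\epsilon)$. Theorem 3.1 with $g(x)=x$ gives a symmetric estimate of $Q^\top AQ$ with error $4\epsilon$. If $z_1,\dots,z_k$ are its top eigenvectors, then $x_i=Qz_i$ satisfies $x_i^\top Ax_i\ge\lambda_i-O(\epsilon)$. Rescaling $\epsilon$ finishes the proof. ∎

### A.6 Proof of Proposition 5.2

#### A.6.1 Spectrum and decoding

In this subsection the implied constants do not depend on $\alpha$, and a matrix term $O(x)$ has spectral norm $O(x)$.

With probability at least $0.99$,

$$\|Z\|_2\le3\alpha,\qquad\|S\|_2\le C\sqrt r,\qquad\max_i\big|\|Z_{i:}\|^2-\mathbb E\|Z_{i:}\|^2\big|\le C\sqrt{\tfrac{\log n}n}.$$

These follow from (1), from [Vershynin 2018, Theorem 4.4.5], and from chi-square concentration. Call this event $\mathcal E$.

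On $\mathcal E$, and for small $c_0$, the reduction modulo 4 has no effect. The choices of $\nu$ and $\Delta$ give $A=A_1+O(\epsilon)$, and hence $A=A_0+O(\epsilon/\alpha)$. We have $J^\top X=0$ and $\|J\|_2^2\le2$. So $A_0$ has $k$ eigenvalues equal to $b$, and its other eigenvalues lie in $[a-\frac18,a]$. Weyl's inequality proves part (a).

Let $W=\binom{Z^\top}{I}\mu S$. Then $J^\top W=0$ and $X^\top W=0$, so $A_0W=aW$. Moreover $W=R+O(\epsilon)$ and $(A_1-bI)X=R$. Consequently

$$(A-bI)X=W+O(\epsilon),\qquad(A-aI)W=O(\epsilon^2/\alpha^2). \tag{5}$$

Put $h(x)=(g(x)-g(b))/(x-b)$ for $x\ne b$, and $h(b)=h(a)$. Then $|h|\le1$ and $|h(a)|\ge1/16$. For $x\notin\{a,b\}$,

$$h(x)-h(a)=\frac{x-a}{b-a}\Big(h(x)-\frac{g(x)-g(a)}{x-a}\Big).$$

Thus $|h(x)-h(a)|\le2|x-a|/(b-a)$ for all $x$. If $c_0\le\alpha^2$, then (5) gives

$$g(A)X-g(b)X=h(A)(A-bI)X=h(A)W+O(\epsilon)=h(a)W+O(\epsilon).$$

The last $r$ rows of $g(A)X$ therefore equal $h(a)\mu S+O(\epsilon)$.

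Estimate $S$ by the signs of the last $r$ rows of $Y/h(a)$. If $\|Y-g(A)X\|_F\le\epsilon\sqrt k$, the number of wrong signs is $O(\epsilon^2k/\mu^2)=O(\alpha^2rk)$. Fix $\alpha$ so that this is at most $0.01rk$. An algorithm as in part (b) then recovers $S$ with an expected fraction of wrong signs at most

$$0.35+0.01+0.01=0.37. \tag{6}$$

#### A.6.2 From query weight to query count

The next lemma is due to Belovs and Yolcu [2023]. We include their argument because we need an error bound for each individual input.

**Lemma A.2.** Let the oracles $O_y$ act as the identity on the orthogonal complement of a fixed subspace. For a given algorithm, let $\mathcal L(y)$ be the sum, over its queries on input $y$, of the squared norm of the component of the state in that subspace. For every integer $K\ge1$, there is a $K$-query algorithm whose output on each $y$ is within total variation distance $2\sqrt{\mathcal L(y)/K}$ of the original output.

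*Proof.* Defer all measurements. Let $\psi_0$ be the initial state and $\psi(y)$ the final state. Let $v(y)$ be the direct sum of the queried components, so that $\|v(y)\|^2=\mathcal L(y)$. Telescoping over the queries gives

$$1+\langle O_yv(y),O_{y'}v(y')\rangle=\langle\psi(y),\psi(y')\rangle+\langle v(y),v(y')\rangle.$$

So a single unitary maps $\psi_0\oplus O_yv(y)$ to $\psi(y)\oplus v(y)$ for all $y$.

Now take $K$ summands equal to $\psi_0$, followed by a last summand $v(y)$. For $j=1,\dots,K$, query the last summand and apply this unitary to the $j$-th and last summands. This maps

$$K^{-1/2}\big(\psi_0^{\oplus K}\oplus v(y)\big)\quad\text{to}\quad K^{-1/2}\big(\psi(y)^{\oplus K}\oplus v(y)\big).$$

Started with the last summand equal to zero, the same circuit ends within $2\|v(y)\|/\sqrt K$ of $K^{-1/2}\psi(y)^{\oplus K}\oplus0$. Apply the original measurement in each summand. ∎

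#### A.6.3 One row

**Lemma A.3.** Let $K\ge1$, and let $\Pi$ be a projector on $\mathbb R^m$. Suppose that every $w$ with at most $2K$ nonzero entries satisfies

$$\|\Pi w\|^2\ge\tfrac12\|w\|^2,\qquad\|V^\top w\|^2\le C\,\frac{k+K\log n}n\,\|w\|^2. \tag{7}$$

Let $y$ be obtained from $x_0+\tau\Pi\xi+\mu Vs$ by the rounding and reduction of Section 5. Here $x_0$ is fixed, $\xi\sim\mathcal N(0,I)$, and $s\in\{\pm1\}^k$ is independent and uniform. There is a constant $c_2>0$ such that, if

$$\mu(k+K\log n)\le c_2\,\tau\sqrt{kn},$$

then any algorithm making $K$ queries to $y$ gets at least $0.4k$ signs of $s$ wrong in expectation.

*Proof.* Let $\zeta=1/200$. We regard the output distribution as a vector indexed by $o\in\{\pm1\}^k$, with the $\ell_1$ norm.

**Fourier expansion.** The oracle has the form $O_\emptyset+\sum_{j,v}\mathbf 1[y_j=v]\,O_{j,v}$, with $n^{O(1)}$ fixed contractions. So the final state is a sum of $n^{O(K)}$ vectors of norm at most 1, each multiplied by at most $K$ indicators. By Cauchy–Schwarz, the output distribution is a sum of $n^{O(K)}$ complex vectors of $\ell_1$ norm at most 1, each multiplied by at most $2K$ indicators. In each nonzero term we may take the indicators to involve distinct coordinates.

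Average over the rounding of a fixed $x\in\mathbb R^m$. Each indicator becomes a translate of a 4-periodic triangle function of $x_j$. The centred triangle has nonnegative Fourier coefficients and value 1 at the origin, so the moduli of the coefficients sum to 1. The averaged output distribution is therefore

$$\sum_wq_w\,e^{i\langle w,x\rangle},\qquad\sum_w\|q_w\|_1\le n^{O(K)},$$

where $w\in\frac\pi2\mathbb Z^m$ has at most $2K$ nonzero entries.

**Gaussian damping.** For $z\in\mathbb R^k$, substitute $x=x_0+\tau\Pi\xi+\mu Vz$ and average over $\xi$. This gives the probability vector

$$P(z)=\sum_wq_w\,e^{i\langle w,x_0\rangle}\,e^{-\tau^2\|\Pi w\|^2/2}\,e^{i\mu\langle V^\top w,z\rangle}.$$

Let $\tilde P$ keep the finitely many terms with $\tau^2\|w\|^2\le C'(k+K\log n)$. For a large enough constant $C'$, the first bound in (7) gives $\|P(z)-\tilde P(z)\|_1\le\zeta2^{-k}$ for all $z$. By the second bound, the remaining frequencies satisfy

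$$\|\mu V^\top w\|\le\sqrt{CC'}\,\frac{\mu(k+K\log n)}{\tau\sqrt n}\le\zeta^2\sqrt k$$

when $c_2$ is small enough.

**Taylor expansion.** Write $\tilde P=\sum_jH_j$, where $H_j$ is a homogeneous polynomial of degree $j$. For a sign vector $s$, the function $t\mapsto\tilde P(ts)$ has norm at most $1+\zeta$ on $\mathbb R$. Its frequencies have modulus at most $\zeta^2k$.

Bernstein's inequality states that differentiating a finite exponential sum multiplies its supremum by at most the largest modulus of a frequency. By duality it also holds for vector-valued sums. Hence

$$\|H_j(s)\|_1\le(1+\zeta)(\zeta^2k)^j/j!\,.$$

A scalar polynomial $\phi$ of degree $j$ on $\{\pm1\}^k$ has at most $\sum_{i\le j}\binom ki\le\zeta^{-j}e^{\zeta k}$ nonzero Walsh coefficients. Each has modulus at most $\mathbb E|\phi|$, so $\max|\phi|\le\zeta^{-j}e^{\zeta k}\,\mathbb E|\phi|$. Applying this to every coordinate of every $H_j$ gives

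$$\sum_o\max_sP_o(s)\le\zeta+(1+\zeta)e^{\zeta k}\sum_j\frac{(\zeta k)^j}{j!}\le e^{4\zeta k}.$$

It follows that $\mathbb E\,e^{\langle s,o\rangle/5}\le e^{4\zeta k}\cosh(1/5)^k\le e^{k/25}$. Jensen's inequality gives $\mathbb E\langle s,o\rangle\le k/5$, which is the claim. ∎

#### A.6.4 Combining the rows

Consider a $T$-query algorithm as in Proposition 5.2(b). We may assume $T\ge1$. Set $K=\lceil10^4T/r\rceil$, and suppose that

$$K\log n\le c_3\min\{n,\ \nu\sqrt{kn}/\epsilon\} \tag{8}$$

for a small constant $c_3$. We derive a contradiction.

**Conditioning.** Fix $i\le r$, and let $y$ be row $i$ of the lower left block of $A$. Condition on:

- $V$ and all other rows of $Z$ and $S$;
- the inner products $\langle Z_{i:},Z_{j:}\rangle$ for $j\ne i$;
- the rounding of all entries outside $y$ and its transposed copy.

Because the diagonal was replaced by its expectation, this fixes every entry of $A$ outside $y$ and its copy.

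Let $\Pi$ project on the orthogonal complement of the span of $V$ and the other rows of $Z$. The component of $Z_{i:}$ in the range of $\Pi$ is still an isotropic Gaussian, and the remaining component is fixed. So $y$ has the distribution of Lemma A.3, with $s=S_{i:}^\top$ and $\tau=\nu\alpha/\sqrt n$.

**Checking the hypotheses.** A uniformly random subspace of $\mathbb R^m$ of dimension $d\le m/4$ has the orthonormal basis $Q=G(G^\top G)^{-1/2}$, with $G$ Gaussian. Apply (1) to $G$ and, with a union bound, to every set of $2K$ of its rows. With probability at least $0.995$,

$$\|Q^\top w\|^2\le C\,\frac{d+K\log n}n\,\|w\|^2$$

for all $w$ with at most $2K$ nonzero entries.

By rotation invariance this applies to the span of $V$, with $d=k$. It also applies to $\ker\Pi$, with $d=k+r-1\le2c_1n$. For small $c_1$ and $c_3$, condition (7) therefore holds with probability at least $0.99$ over the conditioning.

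The other hypothesis of Lemma A.3 reads $k+K\log n\le c_2\alpha^2\nu\sqrt{kr}/\epsilon$. By (8), the term $K\log n$ is at most half of the right side. So is the term $k\le\sqrt{kr}$, because $\nu/\epsilon$ exceeds any given constant when $c_0$ is small and $n$ is large.

Hence any algorithm that knows the conditioning and makes $K$ queries to $y$ errs on an expected fraction at least $0.99\cdot0.4=0.396$ of the signs in $S_{i:}$.

**Averaging.** Let $\mathcal L_i$ be the total query weight that the original algorithm places on $y$ and its copy. Different rows involve disjoint entries, so $\sum_i\mathcal L_i\le T$ on every input.

Given the conditioning, queries to all other entries are known unitaries. Lemma A.2 then yields a $K$-query algorithm for $S_{i:}$. By (6) and Jensen's inequality, its expected fraction of errors, averaged over $i$, is at most

$$0.37+2\sqrt{T/(rK)}\le0.39.$$

This contradicts the bound $0.396$, so (8) fails.

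By the definition of $\nu$, we conclude that $K=\Omega(\min\{n,\sqrt{kn}/\epsilon\}/\log^{3/2}n)$. In particular $K\ge2$, and so $T\ge r(K-1)/10^4=\Omega(\mathsf T(k,\epsilon)/\log^{3/2}n)$. ∎

### A.7 Proof of Theorem 5.1

In each part, Proposition 5.2(a) shows that the input satisfies the promise with probability at least $0.99$. A correct algorithm therefore succeeds on the hard distribution with probability at least $0.66$.

**Part (a).** One quarter of $[a,b]$ still satisfies the slope condition, so we may assume $b-a\le1/2$. Replacing $g(x)$ by $g(-x)$ and $A$ by $-A$ if necessary, we may assume $a+b\ge0$. Then $a\ge-1/4$.

Move both endpoints inward by $(b-a)/64$. The absolute slope remains at least $1/16$, and Proposition 5.2(a) now gives $\|A\|_2\le1$. Apply Proposition 5.2(b) with $k=\min\{p,\lfloor c_0n\rfloor\}$, padding $X$ with zero columns.

**Part (b).** We prove the bound under the weaker guarantee

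$$\|\hat P-P_k\|_F\le\eta\sqrt{2k}. \tag{9}$$

Let $k'=\min\{k,\lfloor c_0n/2\rfloor\}=\Theta(k)$ and $n'=n-k+k'\ge n/2$. Draw the hard instance $(A,X)$ with dimension $n'$, rank $k'$, and parameters

$$a=\tfrac14,\qquad b=a+2\gamma,\qquad\epsilon=\gamma\eta\sqrt{2k/k'}.$$

Give the algorithm the matrix $A\oplus I_{k-k'}$. On the event of Proposition 5.2(a), it is positive semi-definite, has norm at most 1, and has gap at least $\gamma$ at position $k$.

Let $g(x)=\min\{\gamma,(x-a-\gamma/2)_+\}$. Then $g(b)-g(a)=(b-a)/2$, and $g(A)$ is $\gamma$ times the top-$k'$ projector of $A$. If $\hat P'$ is the upper left $n'\times n'$ block of $\hat P$, then (9) gives $\|\gamma\hat P'X-g(A)X\|_F\le\epsilon\sqrt{k'}$. Proposition 5.2(b) applies.

**Part (c).** Let $\hat P=\sum_ix_ix_i^\top$. On an input with gap $\gamma$,

$$k\epsilon\ge\operatorname{tr}A(P_k-\hat P)\ge\gamma\big(k-\operatorname{tr}P_k\hat P\big)=\tfrac\gamma2\|\hat P-P_k\|_F^2.$$

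Fix a constant $\eta$ allowed in part (b), and set $\gamma=\epsilon/\eta^2$. Then (9) holds, and the bound follows from the proof of part (b).

**Part (d).** Draw the hard instance with $a=1-3/\kappa$, $b=1-2/\kappa$, $\epsilon=\eta/\kappa$ and $k=\min\{p,\lfloor c_0n\rfloor\}$. Give the algorithm the matrix $I-A$, whose spectrum lies in $[1/\kappa,1]$ on the event of Proposition 5.2(a).

The function $g(x)=\kappa^{-2}/\max\{1-x,1/\kappa\}$ is 1-Lipschitz. It satisfies $g(b)-g(a)=(b-a)/6$ and $g(A)=\kappa^{-2}(I-A)^{-1}$. Dividing the output by $\kappa^2$ therefore approximates $g(A)X$ to within $\epsilon$, and Proposition 5.2(b) applies. ∎
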